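\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm,bbm}

\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Proof of Bounded Relative Error for the Left Tail of Positive Gaussian Quadratic Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Small left tail probabilities of positive Gaussian quadratic forms can be computed with the importance sampling estimator of Ben Issaid, Alouini, and Tempone. In this letter, we prove that this estimator has bounded relative error using one change of variables and the continuity of the Gaussian density. The proof treats all mean vectors at once and gives the exact limit of the relative second moment, which depends only on the dimension. The explicit constant stated in the original theorem is incorrect for some means. Our result replaces it by the best possible constant, and so implies the original inequality whenever that inequality is true. The limit agrees with the published simulations.
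\end{abstract}

\begin{IEEEkeywords}
Bounded relative error, importance sampling, Gaussian quadratic forms, rare events, change of variables.
\end{IEEEkeywords}

\section{Introduction}

The outage probability of a maximum ratio combining receiver over correlated Rician channels is one of many quantities given by the left tail of a positive quadratic form in a Gaussian vector \cite{report}. Such tails can be computed by inverting the characteristic function \cite{imhof} or by series expansions \cite{provost}. They can also be simulated, although the cost of naive Monte Carlo (MC) is inversely proportional to the probability being estimated.

Ben Issaid, Alouini, and Tempone \cite{letter} proposed an importance sampling (IS) estimator for this problem. Their main theorem \cite[Prop.~2]{letter} asserts that its relative error stays bounded as the threshold tends to zero, and states an explicit bound. The only proof of this theorem known to us is theirs, which also appears in the preliminary version \cite{report}. It estimates the second moment and the probability separately. The second moment is bounded above through the likelihood ratio. The probability is bounded below by a product of Marcum $Q$-functions, which are then expanded asymptotically. A zero mean requires a second argument, with incomplete Gamma functions, and neither stated bound covers the case where some, but not all, of the non-centrality parameters vanish.

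The ingredients of our proof are familiar. The Gaussian measure of a small ellipsoid is close to its volume times the density at its center, and Das \cite[Sec.~7]{das} used this to approximate the same left tail. For sums of i.i.d.\ random variables (RVs), Ben Rached \emph{et al.} rescaled the summands by the threshold to study a truncation estimator \cite[Sec.~2]{sums}. They also compared a Gamma proposal, closely related to the proposal of \cite{letter}, with exponential twisting by replacing the density with its leading term at zero in the two second moments \cite[Remark~1]{sums}. Bounded relative error has since been proved for other estimators under Rician fading \cite{gsc}. Here, we apply rescaling and the nearly constant density directly to the ratio that measures the efficiency of the estimator of \cite{letter}.

\noindent\textbf{Contributions:} $(i)$ We prove the bounded relative error property in a few lines, with no preliminary lower bound on the probability, no special functions, and no distinction between cases. $(ii)$ The same lines give the exact limit of the relative second moment. This corrects the constant of \cite[Prop.~2]{letter}, which cannot hold for all means (Remark~\ref{rem:compare}). It also shows that the limit grows as the square root of the dimension, whereas the bound in \cite[Remark~2]{letter} grows exponentially.

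Section~\ref{sec:setting} fixes the notation, and Section~\ref{sec:review} recalls the estimator. The proof and its consequences are given in Section~\ref{sec:proof}. Section~\ref{sec:numerics} compares the limit with the simulations of \cite{letter}. We write $\|\cdot\|$ for the Euclidean norm and $\vol(\cdot)$ for the volume in $\mathbb{R}^N$.

\section{Problem Setting}\label{sec:setting}

Consider a Gaussian vector $\bm{X}$ in $\mathbb{R}^N$ with mean $\bm{\mu}$ and positive definite covariance matrix $\bm{\Sigma_X}$, and a symmetric positive definite matrix $\bm{\Sigma}$. These data are fixed, and we study
\begin{align}
P=\mathbb{P}(\bm{X}^T\bm{\Sigma}\bm{X}\le\gamma_0)
\end{align}
as the threshold $\gamma_0>0$ tends to zero. Write $\bm{\Sigma_X}^{1/2}\bm{\Sigma}\bm{\Sigma_X}^{1/2}=\bm{Q}^T\diag(\lambda_1,\dots,\lambda_N)\bm{Q}$, with $\bm{Q}$ orthogonal and all $\lambda_i>0$. Set $\bm{Z}=\bm{Q}\bm{\Sigma_X}^{-1/2}(\bm{X}-\bm{\mu})$ and $\bm{\alpha}=\bm{Q}\bm{\Sigma_X}^{-1/2}\bm{\mu}$. Then $\bm{Z}$ has the standard Gaussian probability density function (PDF)
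\begin{align}
\varphi(\bm{z})=(2\pi)^{-N/2}e^{-\|\bm{z}\|^2/2},
\end{align}
and $\bm{X}^T\bm{\Sigma}\bm{X}=\sum_{i=1}^N\lambda_i(Z_i+\alpha_i)^2$. Hence,
\begin{align}\label{eq:P}
P=\int_A\varphi(\bm{z})\,d\bm{z},\qquad
A=\Big\{\bm{z}\in\mathbb{R}^N:\ \sum_{i=1}^N\lambda_i(z_i+\alpha_i)^2\le\gamma_0\Big\}.
\end{align}

\begin{remark}
When $\bm{\Sigma}$ is only positive semi-definite, of rank $d\ge1$, the coordinates with $\lambda_i=0$ do not affect the event and are discarded. Everything below then holds with $d$ in place of $N$.
\end{remark}

\section{Review of the IS Scheme}\label{sec:review}

The scheme of \cite{letter} samples the $Z_i$ as independent Gaussian RVs with means $-\alpha_i$ and variances $\sigma_i^2$, where
\begin{align}\label{eq:sigma}
\sigma_i=\sqrt{\frac{\gamma_0}{N\lambda_i}},\qquad i=1,\dots,N.
\end{align}
With $\bm{D}=\diag(\sigma_1,\dots,\sigma_N)$, the biased PDF is
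\begin{align}\label{eq:bias}
f^*(\bm{z})=\frac{\varphi\big(\bm{D}^{-1}(\bm{z}+\bm{\alpha})\big)}{\det\bm{D}}.
\end{align}
Let $\mathcal{L}=\varphi/f^*$ be the likelihood ratio, and let $\mathbb{E}^*$ denote expectation under $f^*$. The IS estimator averages $\mathbbm{1}_A(\bm{Z})\mathcal{L}(\bm{Z})$ over $M^*$ independent samples from $f^*$. It is unbiased, and the relative second moment of one sample is
\begin{align}\label{eq:R}
R(\gamma_0)=\frac{\mathbb{E}^*[\mathbbm{1}_A(\bm{Z})\mathcal{L}^2(\bm{Z})]}{P^2}
=\frac{\int_A\varphi(\bm{z})^2/f^*(\bm{z})\,d\bm{z}}{\big(\int_A\varphi(\bm{z})\,d\bm{z}\big)^2}.
\end{align}
At the $95\%$ confidence level, the relative error of the estimator is defined as
\begin{align}\label{eq:error}
\varepsilon^*=1.96\sqrt{\frac{R(\gamma_0)-1}{M^*}}.
\end{align}
Accordingly, bounded relative error means that $\limsup_{\gamma_0\to0}R(\gamma_0)<+\infty$.

\section{Proposed Proof}\label{sec:proof}

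We work in the coordinates in which the biased PDF is standard Gaussian. There, the shrinking ellipsoid $A$ becomes the fixed ball
\begin{align}
B=\{\bm{y}\in\mathbb{R}^N:\ \|\bm{y}\|^2\le N\}.
\end{align}

\begin{proposition}\label{prop:main}
For all $N\ge1$, $\lambda_1,\dots,\lambda_N>0$, and $\bm{\alpha}\in\mathbb{R}^N$, the IS estimator has bounded relative error. More precisely,
\begin{align}\label{eq:main}
\lim_{\gamma_0\to0}R(\gamma_0)=K_N:=\frac{1}{\vol(B)^2}\int_B\frac{d\bm{y}}{\varphi(\bm{y})}
\le\Big(\frac{\pi e}{2}\Big)^{N/2}.
\end{align}
\end{proposition}

\begin{proof}
Substitute $\bm{z}=\bm{D}\bm{y}-\bm{\alpha}$ in \eqref{eq:R}. By \eqref{eq:sigma}, $\bm{z}\in A$ if and only if $\bm{y}\in B$. Since $d\bm{z}=\det\bm{D}\,d\bm{y}$ and $f^*(\bm{z})=\varphi(\bm{y})/\det\bm{D}$, the numerator and the denominator both acquire the factor $(\det\bm{D})^2$, and so
\begin{align}
R(\gamma_0)=\frac{\int_B\varphi(\bm{D}\bm{y}-\bm{\alpha})^2/\varphi(\bm{y})\,d\bm{y}}
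{\big(\int_B\varphi(\bm{D}\bm{y}-\bm{\alpha})\,d\bm{y}\big)^2}.
\end{align}
As $\gamma_0\to0$, we have $\bm{D}\to\bm{0}$, so $\varphi(\bm{D}\bm{y}-\bm{\alpha})\to\varphi(-\bm{\alpha})>0$ uniformly on the compact set $B$. This constant cancels from the ratio, leaving the limit $K_N$. Finally, $1/\varphi\le(2\pi e)^{N/2}$ on $B$ and $[-1,1]^N\subset B$, so $K_N\le(2\pi e)^{N/2}/\vol(B)\le(2\pi e)^{N/2}/2^N=(\pi e/2)^{N/2}$.
\end{proof}

The inscribed cube is the rescaled version of the box used in \cite[Prop.~1]{letter}. Here it serves only to put a simple numerical bound on $K_N$, which is finite by its definition.

\begin{remark}\label{rem:compare}
The bounds stated in \cite[Prop.~2 and Remark~2]{letter} are
\begin{align}
\limsup_{\gamma_0\to0}R(\gamma_0)&\le\prod_{i=1}^N\frac{\pi e}{\alpha_i^2}
&&\text{(all $\alpha_i\ne0$)},\label{eq:old}\\
\limsup_{\gamma_0\to0}R(\gamma_0)&\le\Big(\frac{\pi e}{2}\Big)^N
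&&\text{($\bm{\alpha}=\bm{0}$)}.\label{eq:oldcentral}
\end{align}
Proposition~\ref{prop:main} gives \eqref{eq:oldcentral} for every $\bm{\alpha}$, with the constant reduced to its square root. It also shows that
\begin{align}
\text{\eqref{eq:old} holds if and only if}\quad\prod_{i=1}^N\alpha_i^2\le\frac{(\pi e)^N}{K_N}.
\end{align}
In particular, \eqref{eq:old} holds when $\prod_i\alpha_i^2\le(2\pi e)^{N/2}$, for example when $0<|\alpha_i|\le2$ for all $i$.

That \eqref{eq:old} can fail is also visible directly. Take $N=1$, $\bm{\Sigma}=\bm{\Sigma_X}=1$, and $\bm{\mu}=3$. The right-hand side is $\pi e/9<1$, whereas $R(\gamma_0)\ge1$ because a variance is non-negative. The error comes from the expansion \cite[Eq.~(25)]{letter}. For a standard Gaussian RV $Z$, it amounts to $\mathbb{P}(|Z+a|\le b)\sim ab/\sqrt{\pi}$ as $b\to0$, while the correct equivalent is $\sqrt{2/\pi}\,b\,e^{-a^2/2}$. With this repair, the argument of \cite{letter} yields the bound $(\pi e/2)^Ne^{\|\bm{\alpha}\|^2}$, which also follows from \eqref{eq:main}.
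\end{remark}

\begin{remark}
The complex case of \cite[Remark~3]{letter} is an instance of Proposition~\ref{prop:main}. As specified in \cite[Sec.~4.2]{report}, the form is then $\sum_i\lambda_i|Z_i+\alpha_i|^2$ with independent $Z_i\sim\mathcal{CN}(0,1)$, and the biased law of $Z_i$ is $\mathcal{CN}(-\alpha_i,\sigma_i^2)$ with $\sigma_i$ as in \eqref{eq:sigma}. In terms of the $2N$ standard Gaussian RVs $\sqrt2\,\mathrm{Re}\,Z_i$ and $\sqrt2\,\mathrm{Im}\,Z_i$, the weights are $\lambda_i/2$, the shifts are $\sqrt2\,\mathrm{Re}\,\alpha_i$ and $\sqrt2\,\mathrm{Im}\,\alpha_i$, and the biased variances are $\sigma_i^2=\gamma_0/(2N\cdot\lambda_i/2)$. This is the real scheme in dimension $2N$, so the limit is $K_{2N}\le(\pi e/2)^N$.
\end{remark}

\begin{remark}
It was observed in \cite[Remark~4]{letter} that the estimator works well numerically for large $N$, despite the exponential bound. Evaluating $K_N$ accounts for this at small thresholds. Put $n=N/2$. We have $\vol(B)=(2\pi n)^n/\Gamma(n+1)$, and the ball $\|\bm{y}\|^2\le Nt$ has volume $t^n\vol(B)$. Therefore,
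\begin{align}\label{eq:radial}
K_N=\Gamma(n+1)\Big(\frac{e}{n}\Big)^nJ,\qquad J=\int_0^1nt^{n-1}e^{n(t-1)}\,dt.
\end{align}
The function $nt^{n-1}(1+t)e^{n(t-1)}$ is the derivative of $t^ne^{n(t-1)}$, so its integral over $[0,1]$ is $1$. Subtracting this integral from $2J$ gives
\begin{align}
0\le 2J-1=\int_0^1nt^{n-1}(1-t)e^{n(t-1)}\,dt\le\int_0^1nt^{n-1}(1-t)\,dt=\frac{1}{n+1}.
\end{align}
Stirling's formula \cite[Eq.~(6.1.38)]{AS} states that, for real $n>0$, $\Gamma(n+1)(e/n)^n=\sqrt{2\pi n}\,e^{\theta/(12n)}$ with $0<\theta<1$. Thus,
\begin{align}
\frac{\sqrt{\pi N}}{2}\le K_N\le\frac{\sqrt{\pi N}}{2}\Big(1+\frac{2}{N+2}\Big)e^{1/(6N)}.
\end{align}
Here the limit $\gamma_0\to0$ is taken first. We make no claim about $N\to\infty$ at a fixed threshold.
\end{remark}

\section{Numerical Comparison}\label{sec:numerics}

By \eqref{eq:error} and \eqref{eq:main}, the number of samples needed for a $5\%$ relative error tends to $(1.96/0.05)^2(K_N-1)$ as $\gamma_0\to0$, whatever the mean and the two matrices. For even $N$, the integral in \eqref{eq:radial} is elementary by repeated integration by parts. Table~\ref{tab} compares the resulting values with the data plotted in \cite[Fig.~2]{letter} at the smallest threshold used there, $\gamma_0=-20$~dB. We ran no new simulations. The two sets of values differ by less than $2\%$.

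\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
$N$ & 10 & 20 & 30\\ \hline\hline
$K_N$ & 2.9985 & 4.0988 & 4.9638\\
Limiting number of samples & 3071 & 4762 & 6091\\
Number reported in \cite{letter} at $-20$ dB & 3074 & 4743 & 6191\\ \hline
\end{tabular}
\caption{Limiting and reported sample sizes for a $5\%$ relative error.}
\label{tab}
\end{table}

\section{Conclusion}

After one affine substitution, the bounded relative error of the estimator of \cite{letter} follows from the continuity and positivity of the Gaussian PDF at a single point. The argument covers central and non-central forms, real or complex. It also identifies the best asymptotic constant, which is independent of the mean and the eigenvalues and is equivalent to $\sqrt{\pi N}/2$ for large real dimension $N$.

\end{document}
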